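# A Short Proof of Soundness and Completeness for ChronoEpilogi

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of recovering all Markov boundaries of a time-series target. Vareille, Linardi, Tsamardinos and Christophides state that their algorithm ChronoEpilogi-FBE returns exactly these sets under *Composition*, *Interchangeability* and perfect tests. We give a short proof that uses one elementary lemma and obtains soundness and completeness together, without induction. We read Interchangeability as their appendix does: the boundaries form a Cartesian product of equivalence classes. We show that this property is also necessary, so the proof covers every instance of the theorem in which the conclusion is true. The exchange formula displayed in their main text is weaker. Under that formula alone the theorem is false, and we give a stationary Gaussian process on which both soundness and completeness fail.

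## 1 Introduction

When time series (TS) carry overlapping information, several minimal sets of them may forecast a target equally well. These sets are the **Markov boundaries** of the target. ChronoEpilogi-FBE [VLTC24] finds one boundary, lists the variables that can replace each of its members, and returns all combinations of replacements. The main result of that paper, its Theorem 3.1, asserts that these combinations are exactly the Markov boundaries.

The original argument replaces variables one after another. It uses an induction, a lemma of Lemeire on information equivalence, a cardinality argument for minimality, and a separate argument for completeness. We instead identify what the tests compute. *After the forward phase, every test asks whether one particular set is a Markov blanket.* Under Interchangeability, the blankets are the sets that meet every equivalence class. Removing a variable from a boundary leaves one class unrepresented, so the accepted replacements are precisely the members of that class.

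The hypothesis needs care, because [VLTC24] describes Interchangeability in three inequivalent ways.

| Description | Location in [VLTC24] | FBE sound? | FBE complete? |
|---|---|---|---|
| Product of equivalence classes | Appendix A.2, Example 2.4 | Yes | Yes |
| Pairing of any two boundaries | Completeness proof, Appendix D | Not always | Yes |
| Exchange formula | Display in Assumption 2.2 | Not always | Not always |

In this paper, we prove the theorem under the first description (Theorem 3.1) and show that this hypothesis cannot be weakened (Theorem 3.2). Section 4 establishes the other two rows. The whole proof of Theorem 3.1 is Lemma A.1 and four short paragraphs in Appendix B. It uses no result of [VLTC24].

## 2 Preliminaries

Let $T=T_t$ be the value to forecast and $L$ the maximal lag. The finite set $\boldsymbol V$ contains one variable for each series, namely its window of values at times $t-L,\dots,t-1$. The past of the target is one of these variables. We abbreviate $\boldsymbol A\cup\{x\}$ to $\boldsymbol A+x$ and $\boldsymbol A\setminus\{x\}$ to $\boldsymbol A-x$.

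**Definition 2.1** (Markov blanket and boundary [Pea88]). A set $\boldsymbol A\subseteq\boldsymbol V$ is a *blanket* if $T\perp\!\!\!\perp \boldsymbol V\setminus\boldsymbol A\mid\boldsymbol A$. A *boundary* is a blanket that is minimal for inclusion. The family of boundaries is denoted $\mathcal M$.

**Assumption 2.1** (Composition). For all $\boldsymbol A,\boldsymbol B,\boldsymbol Z\subseteq\boldsymbol V$,
$$T\perp\!\!\!\perp\boldsymbol A\mid\boldsymbol Z\ \text{ and }\ T\perp\!\!\!\perp\boldsymbol B\mid\boldsymbol Z\implies T\perp\!\!\!\perp\boldsymbol A\cup\boldsymbol B\mid\boldsymbol Z.$$

We require this only for the target. It is the local Composition of [SLLA13], a special case of the assumption in [VLTC24].

**Assumption 2.2** (Interchangeability [VLTC24, Appendix A.2]). There are disjoint nonempty classes $\boldsymbol C_1,\dots,\boldsymbol C_n\subseteq\boldsymbol V$, with $n\ge0$, such that
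$$\mathcal M=\big\{\{x_1,\dots,x_n\}: x_i\in\boldsymbol C_i\text{ for all }i\big\}.$$

The other two descriptions are the following consequences of Assumption 2.2.

* **Pairing.** Any two boundaries can be listed as $s_1,\dots,s_n$ and $b_1,\dots,b_n$ so that every set $\{x_1,\dots,x_n\}$ with $x_i\in\{s_i,b_i\}$ is a boundary.
* **Exchange.** For all $\boldsymbol B,\boldsymbol B'\in\mathcal M$ and $x\in\boldsymbol B$, some $y\in\boldsymbol B'$ satisfies $\boldsymbol B'-y+x\in\mathcal M$.

## 3 The ChronoEpilogi-FBE Algorithm

*Perfect tests* has the same meaning here as in Appendix D of [VLTC24]. The correlation step proposes a variable dependent on $T$ given the current selection whenever one exists. Each comparison of nested models correctly decides the corresponding conditional independence. Every run of their Algorithms 1 and 3–5 is then a run of the following procedure, in which all choices are arbitrary.

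**Algorithm 1** FBE with perfect tests

1. FORWARD. Let $\boldsymbol S$ consist of the past of the target. While some $x\notin\boldsymbol S$ satisfies $T\not\perp\!\!\!\perp x\mid\boldsymbol S$, add one such $x$ to $\boldsymbol S$.
2. BACKWARD. While some $s\in\boldsymbol S$ satisfies $T\perp\!\!\!\perp s\mid\boldsymbol S-s$, delete one such $s$ from $\boldsymbol S$.
3. EQUIV. For each $s\in\boldsymbol S$, let
$$\boldsymbol K_s=\{s\}\cup\{x\in\boldsymbol V\setminus\boldsymbol S:\ T\perp\!\!\!\perp s\mid\boldsymbol S-s+x\}.$$
Return the family $\mathcal O$ of all sets $\{x_s:s\in\boldsymbol S\}$ with $x_s\in\boldsymbol K_s$.

Both loops terminate because $\boldsymbol V$ is finite. A run is **sound** if $\mathcal O\subseteq\mathcal M$ and **complete** if $\mathcal M\subseteq\mathcal O$. The next two theorems are proved in Appendix B.

**Theorem 3.1** (Soundness and Completeness of FBE). *Under Assumptions 2.1 and 2.2, every run of FBE with perfect tests returns $\mathcal O=\mathcal M$.*

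**Theorem 3.2** (Necessity of Interchangeability). *If some run of FBE returns $\mathcal O=\mathcal M$, then Assumption 2.2 holds.*

Consequently, any reading of Interchangeability that makes the original theorem true gives a special case of Theorem 3.1.

## 4 Counterexamples to the Weaker Readings

Both processes below are finite moving averages of Gaussian white noise. They are stationary and satisfy Composition in its full form. The claims about them are verified in Appendix C.

**Example 4.1** (Exchange gives neither guarantee). Let $L=2$, let $\xi,\varepsilon$ be independent standard Gaussian white noises, and let $D$ be the lag operator. Take the pentagon with edges
$$a=\{1,2\},\quad b=\{2,3\},\quad c=\{3,4\},\quad d=\{4,5\},\quad e=\{5,1\}.$$
We observe the target and one series $X^g$ for each edge $g$:
$$T_t=\xi_{t-1}+\varepsilon_t,\qquad X^g_t=q_g(D)\,\xi_t,\qquad q_g(z)=\prod_{j\in\{1,\dots,5\}\setminus g}(z-j).$$
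Exchange holds. Every run of FBE misses two of the five boundaries and returns a set that is not a blanket.

**Example 4.2** (Pairing does not give soundness). Let $L=1$ and let $X,Y,\varepsilon$ be independent standard Gaussian white noises. We observe $X$, $Y$ and
$$U_t=X_t+Y_t,\qquad W_t=2U_t,\qquad T_t=X_{t-1}-Y_{t-1}+\varepsilon_t.$$
Pairing holds. Every run of FBE returns a set that is not a blanket.

Either example also refutes Theorem D.3 of [VLTC24], according to which Composition and perfect tests make every returned set a blanket. The induction given there applies Lemeire's lemma under a conditioning set different from the one for which the equivalence is known.

## 5 Related work

The closest work is [VLTC24], and we know of no other proof of its main theorem. Its completeness argument already observes that a single replacement yielding a boundary passes the test. It also argues a converse in terms of Pairing.

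Our first two steps are known arguments, which we write out in full. Peña et al. [PNBT07] proved forward-backward selection correct under Composition. Wang and Wang [WW20] observed that backward elimination needs no distributional assumption. Lemma A.1 is the standard combination of decomposition, weak union and contraction [Pea88]. The simplification lies in the remaining steps, where the same lemma identifies the classes directly.

Products of equivalence lists were used earlier in SES [LAF+17]. TIE\* [SLLA13] and TMFBS [BT21] search for boundaries without assuming a product structure. Example 4.1 adapts two ideas from secret sharing: distributing overlapping summands of a secret [ISN87], and using values of a polynomial as coordinates [Sha79].

## 6 Conclusions

We have given (a) a short proof that FBE is sound and complete when the boundaries form a product, (b) a proof that this hypothesis is necessary, and (c) counterexamples under the two weaker descriptions of Interchangeability. Like the original theorem, these results concern perfect tests. They do not address sampling error or the approximate variant FE.

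## References

[BT21] G. Borboudakis and I. Tsamardinos. Extending greedy feature selection algorithms to multiple solutions. *Data Mining and Knowledge Discovery*, 35(4):1393–1434, 2021.

[ISN87] M. Ito, A. Saito, and T. Nishizeki. Secret sharing scheme realizing general access structure. In *IEEE Globecom*, 1987.

[Kal02] O. Kallenberg. *Foundations of Modern Probability*. Springer, 2nd edition, 2002.

[LAF+17] V. Lagani, G. Athineou, A. Farcomeni, M. Tsagris, and I. Tsamardinos. Feature selection with the R package MXM: Discovering statistically equivalent feature subsets. *Journal of Statistical Software*, 80(7), 2017.

[Pea88] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[PNBT07] J. M. Peña, R. Nilsson, J. Björkegren, and J. Tegnér. Towards scalable and data efficient learning of Markov boundaries. *International Journal of Approximate Reasoning*, 45(2):211–232, 2007.

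[Sha79] A. Shamir. How to share a secret. *Communications of the ACM*, 22(11):612–613, 1979.

[SLLA13] A. Statnikov, N. I. Lytkin, J. Lemeire, and C. F. Aliferis. Algorithms for discovery of multiple Markov boundaries. *Journal of Machine Learning Research*, 14:499–566, 2013.

[VLTC24] E. Vareille, M. Linardi, I. Tsamardinos, and V. Christophides. ChronoEpilogi: Scalable time-series variable selection with multiple solutions. In *NeurIPS*, 2024.

[WW20] Y. Wang and L. Wang. Causal inference in degenerate systems: An impossibility result. In *AISTATS*, 2020. arXiv:1711.04466.

## A Additional information on preliminaries

**Lemma A.1** (Nested sets). *Let $\boldsymbol A\subseteq\boldsymbol B\subseteq\boldsymbol V$. Then $\boldsymbol A$ is a blanket iff $\boldsymbol B$ is a blanket and $T\perp\!\!\!\perp\boldsymbol B\setminus\boldsymbol A\mid\boldsymbol A$. In particular, supersets of blankets are blankets.*

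*Proof.* Write $p_{\boldsymbol A}=\mathbb P(T\in\cdot\mid\boldsymbol A)$, with equalities understood almost surely for each Borel set. The independence $T\perp\!\!\!\perp\boldsymbol B\setminus\boldsymbol A\mid\boldsymbol A$ is equivalent to $p_{\boldsymbol A}=p_{\boldsymbol B}$, by the usual characterization of conditional independence [Kal02, Proposition 6.6]. The lemma therefore says that $p_{\boldsymbol A}=p_{\boldsymbol V}$ iff $p_{\boldsymbol A}=p_{\boldsymbol B}=p_{\boldsymbol V}$. One direction is immediate. For the other, if $p_{\boldsymbol A}=p_{\boldsymbol V}$, then
$$p_{\boldsymbol B}=\mathbb E[p_{\boldsymbol V}\mid\boldsymbol B]=\mathbb E[p_{\boldsymbol A}\mid\boldsymbol B]=p_{\boldsymbol A}.\qquad\square$$

## B Theorems and proofs

*Proof of Theorem 3.1.*

**FORWARD gives a blanket.** When it stops, $T\perp\!\!\!\perp x\mid\boldsymbol S$ for every $x\notin\boldsymbol S$. Composition gives $T\perp\!\!\!\perp\boldsymbol V\setminus\boldsymbol S\mid\boldsymbol S$.

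**BACKWARD gives a boundary.** When $\boldsymbol S$ is a blanket, Lemma A.1 shows that $s$ passes the deletion test iff $\boldsymbol S-s$ is a blanket. So $\boldsymbol S$ remains a blanket, and at the end no $\boldsymbol S-s$ is one. Every proper subset of $\boldsymbol S$ lies in some $\boldsymbol S-s$, so it is not a blanket either.

**EQUIV tests for blankets.** For $x\notin\boldsymbol S$, the set $\boldsymbol S+x$ is a blanket. Lemma A.1 applied to $\boldsymbol S-s+x\subseteq\boldsymbol S+x$ gives
$$x\in\boldsymbol K_s\iff \boldsymbol S-s+x\text{ is a blanket}.\tag{1}$$
This also holds for $x\in\boldsymbol S$, where both sides say $x=s$.

**The lists are the classes.** A set is a blanket iff it contains a boundary, by finiteness and Lemma A.1. Under Interchangeability, this means that it meets every class. Write the boundary $\boldsymbol S$ as $\{s_1,\dots,s_n\}$ with $s_i\in\boldsymbol C_i$. The set $\boldsymbol S-s_i$ misses $\boldsymbol C_i$ and no other class, so (1) says that $\boldsymbol K_{s_i}=\boldsymbol C_i$. Hence $\mathcal O=\mathcal M$. $\square$

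*Proof of Theorem 3.2.* Since $\mathcal M=\mathcal O$ is the product of the nonempty sets $\boldsymbol K_s$, it suffices to show that these sets are disjoint. Suppose $x\in\boldsymbol K_s\cap\boldsymbol K_{s'}$ with $s\ne s'$. Each list meets $\boldsymbol S$ only in its own index, so $x\notin\boldsymbol S$. Then $\mathcal O$ contains both $\boldsymbol S-s+x$ and its proper subset $\boldsymbol S-s-s'+x$. They cannot both be boundaries. $\square$

**Remark B.1** (Completeness under Pairing). The first three steps in the proof of Theorem 3.1 do not use Interchangeability. Thus Composition and perfect tests already give $\boldsymbol S\in\mathcal M$ and (1). If a boundary $\{b_1,\dots,b_n\}$ is paired with $\boldsymbol S$, then each $\boldsymbol S-s_i+b_i$ is a blanket. So $b_i\in\boldsymbol K_{s_i}$ for every $i$, and this boundary is returned.

## C Additional information on counterexamples

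Let $\operatorname{span}(\boldsymbol A)$ be the linear span of the entries of the windows in $\boldsymbol A$.

**Lemma C.1** (Gaussian blankets). *Let $T=\mu+\varepsilon_t$, where all variables are centred and jointly Gaussian, $\mu\in\operatorname{span}(\boldsymbol V)$, and $\varepsilon_t$ is independent of $\boldsymbol V$. Then Composition holds in its full form, and $\boldsymbol A$ is a blanket iff $\mu\in\operatorname{span}(\boldsymbol A)$.*

*Proof.* Jointly Gaussian vectors, possibly singular, are independent given $\boldsymbol A$ iff their residuals after orthogonal projection onto $\operatorname{span}(\boldsymbol A)$ are uncorrelated. This is checked entry by entry, which gives Composition.

Let $r$ be the residual of $\mu$, and let $R$ be the span of the residuals of $\boldsymbol V\setminus\boldsymbol A$. Then $r\in R$ and $\varepsilon_t$ is orthogonal to $R$. The residual $r+\varepsilon_t$ of $T$ is therefore orthogonal to $R$ iff $r=0$. $\square$

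In both examples, each past value $T_{t-k}$ contains a noise term $\varepsilon_{t-k}$ that occurs neither in $\mu$ nor in any other entry of $\boldsymbol V$. Its coefficient in any representation of $\mu$ is zero, so we may ignore the past of the target. By Remark B.1, $\boldsymbol S$ is a boundary and (1) holds. Below we write sets as words.

*Verification of Example 4.1.* For a polynomial $q$ of degree at most four, identify $q(D)\xi_{t-1}$ with $(q(1),\dots,q(5))\in\mathbb R^5$. This is a linear isomorphism. The window of $X^g$ corresponds to the two independent polynomials $q_g$ and $zq_g$, which vanish at the three vertices outside $g$. It therefore spans exactly the vectors supported on $g$.

The signal $\mu=\xi_{t-1}$ corresponds to $(1,1,1,1,1)$. By Lemma C.1, a set of edges is a blanket iff it covers all five vertices. Hence
$$\mathcal M=\{abd,\ bce,\ acd,\ bde,\ ace\}.$$

These sets are the rotations of $abd$, so it suffices to check Exchange for $\boldsymbol B'=abd$. For $x=c$, take $y=b$. For $x=e$, take $y=a$. For $x\in\boldsymbol B'$, take $y=x$.

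By (1), the output depends only on $\boldsymbol S$ and the family of blankets. By rotation, we may therefore assume $\boldsymbol S=abd$. Then $\boldsymbol K_a=\{a,e\}$, $\boldsymbol K_b=\{b,c\}$ and $\boldsymbol K_d=\{d\}$, so
$$\mathcal O=\{abd,\ acd,\ bde,\ cde\}.$$
The boundaries $bce$ and $ace$ are missing, and $cde$ does not cover vertex 2. $\square$

*Verification of Example 4.2.* Lemma C.1 gives $\mathcal M=\{XY,XU,XW,YU,YW\}$. If two boundaries share a variable, pair that variable with itself. If they are disjoint, pair $X$ with $Y$ and $U$ with $W$. This proves Pairing.

If $\boldsymbol S=XY$, then (1) gives $U\in\boldsymbol K_X$ and $W\in\boldsymbol K_Y$, so $\{U,W\}$ is returned. The other four cases are symmetric to $\boldsymbol S=XU$. There $Y\in\boldsymbol K_X\cap\boldsymbol K_U$, so $\{Y\}$ is returned. Neither $\{U,W\}$ nor $\{Y\}$ is a blanket. $\square$
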